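# The Riccati feedback is minimax within a factor of order $n$, and the iteration complexity of the LQRE algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper shows that the ordinary Riccati feedback of a time-varying linear-quadratic problem with $n$ states is nearly minimax. For every compact set of additive disturbances that is invariant under stagewise changes of sign, its worst-case regret is at most $2\pi n^2$ times that of any causal policy, whatever the horizon and the weights. For finite-energy disturbances the factor is $4n^2$, and this is best possible.

The result is applied to the LQRE (iterative LQR) algorithm for nonlinear problems with least-squares cost and quadratically bounded linearization errors. The worst-case number of iterations needed to reach a fixed relative stationarity tolerance is determined, up to a factor of order $n$, by the optimal disturbance attenuation of the linearized problem. From a feasible start, a quadratic penalty with parameter $K$ for linear constraints is harmless if feedback can decouple these errors from the constraints at bounded cost. If decoupling is impossible, the penalty can cost order $\sqrt K$ iterations.

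## 1. Introduction

This paper asks how well a feedback computed for a linear-quadratic model performs when the model is wrong.

The question underlies the LQRE algorithm of Nedeljković [10, 11], whose first-order variant is essentially the method now called iterative LQR [8]. Each iteration solves a Riccati equation and runs the resulting feedback on the nonlinear system. The linearization error acts as a disturbance which the feedback was not designed to reject. Convergence is proved in [11] without a rate, and it is argued there that penalties for linear constraints leave the problem equally suitable for the algorithm. Rates have since been obtained for regularized variants, notably by Roulet *et al.* [13] for surjective linearized dynamics. Estimates that rest on bounded weights cannot settle the claim about penalties, where the weights tend to infinity.

The robustness of the Riccati feedback is also a classical question. Kalman's inequality [5] gives universal margins in continuous time, for disturbances entering with the control. In discrete time the margins depend on the data [16], as do recent comparisons with robust controllers [7]. We prove a universal guarantee of a relative kind: whatever worst-case attenuation any causal policy achieves, the Riccati feedback achieves it within a factor of order $n$. The competitor may be nonlinear and may know the set of disturbances. The Riccati feedback does not depend on that set.

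The closest work is on regret-optimal control [4, 14]. Sabag *et al.* [14] identify the minimax regret for finite-energy disturbances with the squared norm of a Hankel operator. Combined with Glover's inequality [2], this gives the finite-energy case of our bound for stationary, infinite-horizon problems. For time-varying problems with $N$ stages, the triangular truncation theorem [6] gives a loss of order $\log N$ in norm. The related time-varying estimates of [15] depend on how the Hankel singular values vary. Our bound has no such dependence, and it covers bounded, sparse and budgeted disturbances as well. To our knowledge, the latter cases are new even for stationary systems.

Section 2 defines the linear problem, and Section 3 states the algorithm and the results. The minimax bound is proved in Section 4 and its sharpness in Section 5. Section 6 proves the bounds on the number of iterations. Section 7 treats linear constraints and penalties.

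## 2. Definitions and assumptions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_*$ for the sum of the singular values. Consider

$$x_{k+1}=A_kx_k+B_ku_k+w_k,\qquad k=0,\dots,N-1,\qquad x_0=0,\tag{2.1}$$

with $x_k,w_k\in R^n$ and $u_k\in R^{m_k}$. The cost is $|z|^2$, where

$$z=(C_0x_0+D_0u_0,\ \dots,\ C_{N-1}x_{N-1}+D_{N-1}u_{N-1},\ C_Nx_N).\tag{2.2}$$

The only assumption is that each $D_k$ has full column rank. Put $S_N=C_N^TC_N$ and

$$\begin{aligned}V_k&=D_k^TD_k+B_k^TS_{k+1}B_k,& W_k&=D_k^TC_k+B_k^TS_{k+1}A_k,\\ L_k&=V_k^{-1}W_k,& S_k&=C_k^TC_k+A_k^TS_{k+1}A_k-W_k^TL_k.\end{aligned}\tag{2.3}$$

Then $S_k\ge0$ and $V_k>0$.

A *policy* $\mathcal P$ chooses each $u_k$ as an arbitrary function of $w_0,\dots,w_{k-1}$. This includes every state feedback, with or without memory. The *Riccati feedback* $\mathcal R$ is $u_k=-L_kx_k$. If $z_{\mathcal P}(w)$ is the output under $\mathcal P$, the *regret* is

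$$\operatorname{reg}_{\mathcal P}(w)=|z_{\mathcal P}(w)|^2-\min_u|z(u,w)|^2,$$

where the minimum is taken with $w$ known in advance.

A *class* is a nonempty compact set $\mathcal W$ of sequences $w=(w_k)$ such that $(s_kw_k)\in\mathcal W$ whenever $w\in\mathcal W$ and $s_k=\pm1$. Examples are weighted $\ell_p$ balls, products of symmetric sets, and their subsets with a bounded number of nonzero stages. A *finite-energy class* has the form $\{(E_k\omega_k):\sum|\omega_k|^2\le1\}$ for given matrices $E_k$. The *optimal attenuation* is

$$\mu(\mathcal W)=\inf_{\mathcal P}\ \sup_{w\in\mathcal W}|z_{\mathcal P}(w)|.$$

For a finite-energy class this is the optimal $H_\infty$ level. Finally, let $\kappa_n=(1+2\pi n^2)^{1/2}$.

## 3. Statement of the algorithm and results

**THEOREM 1.** *For every system (2.1), (2.2), every class $\mathcal W$ and every policy $\mathcal P$,*

$$\max_{w\in\mathcal W}\operatorname{reg}_{\mathcal R}(w)\le2\pi n^2\sup_{w\in\mathcal W}\operatorname{reg}_{\mathcal P}(w).\tag{3.1}$$

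*Consequently*

$$\max_{w\in\mathcal W}|z_{\mathcal R}(w)|\le\kappa_n\,\mu(\mathcal W).\tag{3.2}$$

*For finite-energy classes, $2\pi$ may be replaced by $4$ in (3.1) and in $\kappa_n$.*

One may take $\mathcal W$ to consist of the sign changes of a single sequence. Thus, on each disturbance sequence, the Riccati feedback nearly matches the best guarantee of a policy that is told the whole sequence except for the signs.

**THEOREM 2.** *For every $n$ and $\epsilon>0$ there are a system with $n$ states and scalar control, a finite-energy class $\mathcal W$ and a linear policy $\mathcal P$ such that*

$$\max_{\mathcal W}\operatorname{reg}_{\mathcal R}>(4n^2-\epsilon)\max_{\mathcal W}\operatorname{reg}_{\mathcal P},\qquad \max_{\mathcal W}|z_{\mathcal R}|>(2n-\epsilon)\max_{\mathcal W}|z_{\mathcal P}|.$$

We do not determine whether $2\pi$ can be lowered to $4$ for all classes.

Now consider the nonlinear problem

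$$\text{minimize } J(u)=\tfrac12|Z(u)|^2,\qquad x_{k+1}=f_k(x_k,u_k),\quad x_0\text{ given}.\tag{3.3}$$

Here the $f_k$ are continuously differentiable, and $Z(u)=z-z^*$, with $z$ given by (2.2) and $z^*$ a fixed target. The following is the algorithm of [11] in the variant FORE-3 of its Remark 3.2, with the original acceptance test.

**LQRE algorithm**

STEP 1. Choose a control $u^0$ and set $\bar u=u^0$.

STEP 2. Let $A_k,B_k$ be the Jacobians of $f_k$ along the nominal trajectory, and solve (2.3). Find the $\beta_k$ for which $\delta u_k=-\beta_k-L_k\delta x_k$ minimizes the cost under the linearized dynamics. Put $\Delta=\sum\beta_k^TV_k\beta_k$. Stop if $\Delta=0$; otherwise set $\varepsilon=1$.

STEP 3. Run the nonlinear system with $\delta u_k=-\varepsilon\beta_k-L_k\delta x_k$, where $\delta$ denotes deviation from the nominal trajectory. Call the resulting control $\tilde u$.

STEP 4. If $J(\tilde u)-J(\bar u)+\frac12\varepsilon\Delta<0$, replace $\bar u$ by $\tilde u$ and return to Step 2. Otherwise halve $\varepsilon$ and return to Step 3.

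For two controls $\bar u,\tilde u$, put $\delta z=Z(\tilde u)-Z(\bar u)$ and define the *defects*

$$w_k=f_k(\tilde x_k,\tilde u_k)-f_k(\bar x_k,\bar u_k)-A_k\delta x_k-B_k\delta u_k.$$

Let $\ell=|Z(u^0)|$. The constant $\bar\mu$ below measures how well feedback can suppress the defects.

**(H)** For every $\bar u$ with $|Z(\bar u)|\le\ell$ there is a class $\mathcal W$ such that:

(i) $\mu(\mathcal W)\le\bar\mu$ for the system linearized at $\bar u$;

(ii) whenever $|\delta z|\le\ell$, the defect sequence lies in $t\mathcal W$ for some $0\le t\le|\delta z|^2$.

REMARK 3.1. If the $f_k$ are twice continuously differentiable, (H) holds for some $\bar\mu$. Indeed, since the $D_k$ are injective, induction on $k$ shows that the level sets of $J$ are compact and that $\delta x,\delta u=O(|\delta z|)$ on them. One may therefore take $\mathcal W$ to be a ball.

**THEOREM 3.** (a) *Under (H), for every $\eta>0$ the number of iterations with $\Delta>\eta\ell^2$ is at most*

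$$8(1+4\kappa_n\bar\mu\ell)/\eta.$$

*Each iteration executes Step 3 at most $2+\log_2(4+16\kappa_n\bar\mu\ell)$ times.*

(b) *Let any system (2.1), (2.2) and any class $\mathcal W$ be given. By adding one stage, two states and a quadratic term in the dynamics, one obtains a problem (3.3), and a starting control with $\ell=1$, with the following properties. Hypothesis (H) holds with $\bar\mu=\mu(\mathcal W)$, and the algorithm needs at least $\mu(\mathcal W)/192$ iterations to reach $\Delta\le1/5$.*

The horizon and the weights enter (a) only through $\bar\mu\ell$. The policy attaining $\bar\mu$ need never be computed. Part (b) shows that linear dependence on $\bar\mu$ is necessary in the worst case, for every linear part. The theorem concerns stationarity and asserts nothing about global minima.

## 4. Proof of the minimax bound

Introduce $v_k=V_k^{1/2}(u_k+L_kx_k)$ and $\Phi_k=A_k-B_kL_k$, so that

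$$x_{k+1}=\Phi_kx_k+B_kV_k^{-1/2}v_k+w_k.$$

The output is linear in $(v,w)$, say $z=Uv+Gw$. Under any policy, $v_k$ depends only on $w_0,\dots,w_{k-1}$. The Riccati feedback is $v=0$.

For a block upper triangular matrix $M=(M_{ij})_{0\le i,j<N}$, define the *Hankel blocks* $H_k(M)=(M_{ij})_{i\le k\le j}$.

**LEMMA 1.** *We have $U^TU=I$. The matrix $M=U^TG$ is block upper triangular, with*

$$M_{ij}=V_i^{-1/2}B_i^T\Phi_{i+1}^T\cdots\Phi_j^TS_{j+1},\qquad i\le j,\tag{4.1}$$

*and its Hankel blocks have rank at most $n$. With $G_0=(I-UU^T)G$,*

$$|z|^2=|v+Mw|^2+|G_0w|^2.\tag{4.2}$$

*In particular, the regret equals $|v+Mw|^2$.*

PROOF. By (2.3),

$$|C_kx_k+D_ku_k|^2+(x_{k+1}-w_k)^TS_{k+1}(x_{k+1}-w_k)=x_k^TS_kx_k+|v_k|^2.$$

Summation gives

$$|z|^2=|v|^2+\sum_j\left(2w_j^TS_{j+1}x_{j+1}-w_j^TS_{j+1}w_j\right).$$

Taking $w=0$ shows that $U^TU=I$. The part of $x_{j+1}$ due to $v$ is $\sum_{i\le j}\Phi_j\cdots\Phi_{i+1}B_iV_i^{-1/2}v_i$. Comparing the terms bilinear in $(v,w)$ gives triangularity and (4.1).

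For $i\le k\le j$, the product (4.1) splits after $\Phi_k^T$ into a factor depending on $(i,k)$ and a factor depending on $(k,j)$. Hence $H_k(M)$ factors through $R^n$. Finally, (4.2) is the decomposition of $z$ along the range of $U$ and its orthogonal complement. ∎

The next lemma is the tool that removes the horizon. Its stationary counterpart is Glover's inequality [2], and its rank-one case is the weighted Hardy inequality [9]. The proof adapts the stationary argument of pairing the Hankel operator with a reflection (cf. [3]). Here the reflection is taken in time scales set by the test vectors.

**LEMMA 2.** *Every block upper triangular matrix $M$ satisfies $\|M\|\le2\max_k\|H_k(M)\|_*$.*

PROOF. Take unit vectors $y=(y_i)$ and $\omega=(\omega_j)$. Divide $[0,1]$ into consecutive intervals $I_i$ of lengths $|y_i|^2$, and again into consecutive intervals $I'_j$ of lengths $|\omega_j|^2$. For $\theta\in[0,2]$ let $\lambda_{ij}(\theta)$ be the length of $I_i\cap(\theta-I'_j)$. Define a block matrix by

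$$\Omega_{ij}(\theta)=\lambda_{ij}(\theta)\,\frac{y_i\omega_j^T}{|y_i|^2|\omega_j|^2},$$

taken as zero if $y_i=0$ or $\omega_j=0$. Since $\int_0^2\lambda_{ij}\,d\theta=|y_i|^2|\omega_j|^2$,

$$y^TM\omega=\int_0^2\operatorname{tr}\left(M^T\Omega(\theta)\right)d\theta.\tag{4.3}$$

We first show that $\|\Omega(\theta)\|\le1$. Given block vectors $a,b$, let $g=a_i^Ty_i/|y_i|^2$ on $I_i$ and $g'=b_j^T\omega_j/|\omega_j|^2$ on $I'_j$, both zero outside $[0,1]$. Their $L^2$ norms are at most $|a|$ and $|b|$. Since $a^T\Omega(\theta)b=\int g(t)g'(\theta-t)\,dt$, the claim follows.

Next fix $\theta$. Reflection reverses order, so if $\lambda_{ij}>0$, $\lambda_{i'j'}>0$ and $i<i'$, then $j\ge j'$. Only pairs with $\lambda_{ij}>0$ and $i\le j$ contribute to the trace in (4.3). If there are any, choose one, $(k,j_0)$, whose first index is largest. Every contributing pair has either $i=k\le j$, or $i<k$ and $j\ge j_0\ge k$. All of them therefore lie in the block $H_k(M)$.

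The integrand in (4.3) is thus at most $\|H_k(M)\|_*\|\Omega(\theta)\|$. Integrating over $[0,2]$ proves the lemma. ∎

PROOF OF THEOREM 1. Fix a policy $\mathcal P$ and put $\rho^2=\sup_{\mathcal W}\operatorname{reg}_{\mathcal P}$, which we may assume finite. By Lemma 1, $\operatorname{reg}_{\mathcal R}(w)=|Mw|^2$.

*Finite-energy classes.* Let $E=\operatorname{diag}(E_k)$, and let $\omega$ be a unit vector supported on the stages $j\ge k$. The policy produces the same $v_0,\dots,v_k$ for $w=E\omega$ as for $-w$. For one of the two signs, the rows $i\le k$ of $v\pm ME\omega$ have norm at least that of the same rows of $ME\omega$. Hence $\|H_k(ME)\|\le\rho$. These blocks have rank at most $n$, so Lemma 2 gives $\|ME\|\le2n\rho$, as required.

*General classes.* Fix $w\in\mathcal W$ with $Mw\ne0$, and put $\tau=|Mw|/(2n)$. We construct random signs that no policy can predict well. The tools are a separation argument and Gaussian sign rounding, familiar from Grothendieck's inequality and from [12].

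Let $\hat M$ have the blocks $M_{ij}w_j$, each a single column. Then $\hat M\mathbf 1=Mw$, and the Hankel blocks of $\hat M$ have rank at most $n$. Let $P_k$ set the block rows $i>k$ to zero. Call $(k,g)$ a *test pair* if $g\in R^N$ vanishes for $j<k$ and $|P_k\hat Mg|=\tau$.

Let $\alpha$ be a probability vector with positive entries and let $\hat M_\alpha=\hat M\operatorname{diag}(\alpha_j^{-1/2})$. The vector $(\alpha_j^{1/2})$ has unit length, so by Lemma 2

$$|Mw|\le\|\hat M_\alpha\|\le2n\max_k\|H_k(\hat M_\alpha)\|.$$

Consequently,

$$\text{some test pair satisfies }\sum_j\alpha_jg_j^2\le1.\tag{4.4}$$

Let $\mathcal C$ be the convex hull of the vectors $(g_j^2)_j$ over all test pairs, and fix $\epsilon>0$. We claim that $\mathcal C$ contains a vector with all entries below $1+\epsilon$. Otherwise, separation gives a probability vector $\alpha$ with $\alpha^Tc\ge1+\epsilon$ on $\mathcal C$. Since $c\ge0$ on $\mathcal C$, mixing $\alpha$ with a small multiple of the uniform vector contradicts (4.4).

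There are therefore finitely many test pairs $(k_\nu,g^\nu)$ and probabilities $p_\nu$ such that $\sum_\nu p_\nu(g_j^\nu)^2<1+\epsilon$ for every $j$. Take independent standard Gaussian variables $\zeta_\nu,\zeta'_j$ and define

$$X_j=\sum_\nu\sqrt{p_\nu}\,\zeta_\nu g_j^\nu+\sigma_j\zeta'_j,\qquad Y=\sum_\nu\sqrt{p_\nu}\,\zeta_\nu P_{k_\nu}\hat Mg^\nu,$$

where $\sigma_j$ is chosen so that $X_j$ has variance $1+\epsilon$. Then

$$\mathbf E|Y|^2=\tau^2,\qquad \mathbf E\,Y^T\hat MX=\tau^2.$$

Put $s_j=\operatorname{sign}X_j$ and apply $\mathcal P$ to the disturbance $(s_jw_j)\in\mathcal W$. The block $Y_i$ involves only the $\zeta_\nu$ with $k_\nu\ge i$. The variables $X_j$ with $j<i$ involve only those with $k_\nu<i$, together with the $\zeta'_j$. Hence $Y_i$ is independent of $v_i$, and $\mathbf E\,Y^Tv=0$.

Since $Y$ and $X$ are jointly Gaussian and centred,

$$\mathbf E(Y_is_j)=\left(\frac{2}{\pi(1+\epsilon)}\right)^{1/2}\mathbf E(Y_iX_j).$$

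Thus, by the Cauchy–Schwarz inequality,

$$\left(\frac2{\pi(1+\epsilon)}\right)^{1/2}\tau^2=\mathbf E\,Y^T(v+\hat Ms)\le\tau\rho.$$

Letting $\epsilon\to0$ gives $|Mw|^2=4n^2\tau^2\le2\pi n^2\rho^2$, which is (3.1).

Finally, $|z_{\mathcal R}(w)|^2=|Mw|^2+|G_0w|^2$. By (4.2), both $|G_0w|^2$ and $\rho^2$ are at most $\sup_{\mathcal W}|z_{\mathcal P}|^2$. This proves (3.2) and its finite-energy version. ∎

REMARK 4.1. A nonzero initial state, a target or a nominal forecast of the disturbance may be included. Measure $x$ and $u$ from the nominal optimal solution. The output then acquires a fixed term $z^0$ orthogonal to the range of $U$. Identity (4.2) holds with $z^0+G_0w$ in place of $G_0w$, and Theorem 1 is unchanged.

## 5. Sharpness of the bound

We use Arveson's distance formula [1] in its finite-dimensional form: for a block upper triangular $M$, the minimum of $\|M+Y\|$ over strictly block lower triangular $Y$ is $\max_k\|H_k(M)\|$.

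PROOF OF THEOREM 2. Given vectors $c_k\in R^n$ and $\delta>0$, put

$$S_k=\delta I+\sum_{i<k}c_ic_i^T,\qquad t_k=c_k^TS_k^{-1}c_k,\qquad B_k=\frac{S_k^{-1}c_k}{\sqrt{1+t_k}}.$$

Take $A_k=I$ and the cost $\sum u_k^2+x_N^TS_Nx_N$. Then $S_{k+1}B_k=\sqrt{1+t_k}\,c_k$ and $V_k=1+t_k$. It follows that the $S_k$ solve (2.3) and that $\Phi_k^TS_{k+1}=S_k$. Formula (4.1) reduces to

$$M_{ij}=c_i^T,\qquad i\le j.$$

When $w$ is known in advance, it has the same effect on the cost as an initial state $\sum w_k$. Hence $|G_0w|^2=\delta|\sum w_k|^2$.

Let $0<\lambda<1$ and $q_a=1-\lambda^a$ for $a=1,\dots,n$. Choose the column vectors

$$c_i=\left((1-q_a)q_a^{-i}\right)_a,\qquad E_j=(q_a^j)_a,$$

and let $\mathcal W$ be the finite-energy class defined by the $E_j$. Then

$$(ME)_{ij}=\sum_a(1-q_a)q_a^{j-i},\qquad i\le j.$$

For fixed $\lambda$ we have $\|ME\|\ge\mathbf 1^TME\mathbf 1/N\to n$ as $N\to\infty$.

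Up to the order of its rows, each Hankel block of $ME$ is a submatrix of the infinite matrix

$$\mathcal H=\sum_a\frac{e_ae_a^T}{1+q_a},\qquad e_a=\sqrt{1-q_a^2}\,(1,q_a,q_a^2,\dots)^T.$$

The $e_a$ are unit vectors. For $a\ne b$,

$$e_a^Te_b=\frac{\sqrt{(1-q_a^2)(1-q_b^2)}}{1-q_aq_b}\to0\qquad(\lambda\to0).$$

Hence $\|\mathcal H\|\to1/2$ as $\lambda\to0$.

Arveson's formula supplies a strictly lower triangular $Y$ with $\|ME+Y\|\le\|\mathcal H\|$. Since $w_j=E_j\omega_j$ determines $\omega_j$, the rule $v=Y\omega$ defines a linear policy. On $\mathcal W$ its regret is at most $\|\mathcal H\|^2$ and its cost is at most $\|\mathcal H\|^2+\delta nN$. The worst-case regret and cost of $\mathcal R$ are at least $\|ME\|^2$. It remains to choose $\lambda$ small, then $N$ large, and then $\delta$ small. ∎

## 6. Proof of the iteration bounds

Write $\bar Z=Z(\bar u)$, and form $U$ and $G$ for the system linearized at $\bar u$. The linearized problem is to minimize $|\bar Z+Uv|$. Hence $(V_k^{1/2}\beta_k)_k=U^T\bar Z$. With $d=-UU^T\bar Z$, we have

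$$|d|^2=\Delta=-\bar Z^Td\le\ell^2,\qquad|\bar Z+\varepsilon d|\le\ell\quad(0\le\varepsilon\le1).$$

In particular, $\bar u$ is exactly stationary for the target $z^*-d$, which is at distance $\sqrt\Delta$ from $z^*$.

The deviations in Step 3 satisfy (2.1), with the defects as disturbances and with $v=-\varepsilon U^T\bar Z$. This gives the exact identity

$$\delta z=\varepsilon d+Gw.\tag{6.1}$$

PROOF OF THEOREM 3(a). Put $\Lambda=\kappa_n\bar\mu$. Theorem 1 and (H) give

$$|Gw|\le\Lambda|\delta z|^2\qquad\text{whenever }|\delta z|\le\ell.$$

Let $\Delta>0$ and $0<\varepsilon\le\varepsilon_*=1/(4+16\Lambda\ell)$. Put $\sigma=2\varepsilon\sqrt\Delta$, so that $\sigma\le\ell/2$ and $\Lambda\sigma\le1/8$.

We claim that $|\delta z|<\sigma$. The deviation is continuous in the step length and vanishes at step length zero. If its norm equalled $\sigma$ at some step length not exceeding $\varepsilon$, then (6.1) would give $\sigma\le\sigma/2+\Lambda\sigma^2<\sigma$. This proves the claim, and so $|Gw|\le4\Lambda\varepsilon^2\Delta$.

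Expanding $\frac12|\bar Z+\varepsilon d+Gw|^2$, we find

$$J(\tilde u)-J(\bar u)\le-\varepsilon\Delta\left(1-\tfrac12\varepsilon-4\Lambda\ell\varepsilon-8\Lambda^2\ell^2\varepsilon^3\right).$$

The bracket is at least $1-\frac14-\frac1{128}>\frac12$. Every $\varepsilon\le\varepsilon_*$ therefore passes Step 4, and the accepted step is at least $\varepsilon_*/2$. This bounds the number of trials.

An iteration with $\Delta>\eta\ell^2$ lowers $J$ by more than $\varepsilon_*\eta\ell^2/4$. Since $J(u^0)=\ell^2/2$ and $J\ge0$, there are at most $2/(\varepsilon_*\eta)$ such iterations. ∎

PROOF OF THEOREM 3(b). The construction embeds a curved valley, of the kind in Rosenbrock's function, in the given system. In this proof $G$ refers to the given system. Choose $w^0\in\mathcal W$ to maximize $\Lambda_0=|Gw^0|$. Then $\Lambda_0\ge\mu(\mathcal W)$, and we may assume $\Lambda_0>0$.

Add an initial stage at which two scalar controls $a,b$ are chosen and stored as constant states. With $x_0=0$, set

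$$x_{k+1}=A_kx_k+B_ku_k+\left(\tfrac12a^2-b\right)w_k^0,\qquad Z=(a-1,\ b,\ z).$$

Start with all controls zero, so that $\ell=1$. The defect sequence is $\frac12(\delta a)^2w^0$, and $|\delta a|\le|\delta z|$. A policy for the linearized system may choose $\delta a=\delta b=0$. Hence (H) holds with $\bar\mu=\mu(\mathcal W)$.

On states with $\delta a=\delta b=0$, the linearized problem is the given one, so the two Riccati feedbacks agree there. Put $e=(0,0,Gw^0)/\Lambda_0$. If $t$ counts the iterations, (6.1) becomes

$$Z_{t+1}-Z_t=\varepsilon_td_t+\tfrac12\Lambda_0(a_{t+1}-a_t)^2e.\tag{6.2}$$

Let $\tau$ be the first index with $\Delta_\tau\le1/5$, which is finite by part (a). Step 4 and $J(u^0)=\frac12$ give $\sum_{t<\tau}\varepsilon_t\le5$. Also $|Z_t|\le1$, $|d_t|\le1$ and $e^TZ_0=0$. Taking the inner product of (6.2) with $e$ and summing yields

$$\sum_{t<\tau}(a_{t+1}-a_t)^2\le12/\Lambda_0.\tag{6.3}$$

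The variation $\delta a=1$, $\delta b=a$, $\delta u=0$ leaves $x$ unchanged to first order. Thus $(1,a,0)$ is a first-order variation of $Z$, and

$$\Delta\ge\frac{(a-1+ab)^2}{1+a^2}.$$

If $|a|\le1/4$ and $|b|\le1$, the right-hand side is at least $4/17>1/5$. Since $|b_\tau|\le1$, it follows that $|a_\tau|>1/4$. The Cauchy–Schwarz inequality and (6.3) give $1/16\le12\tau/\Lambda_0$, that is, $\tau\ge\Lambda_0/192$. ∎

## 7. Problems with constraints

As in [11], impose the linear constraints $\Gamma_kx_k+\Pi_ku_k=\gamma_k$ by a quadratic penalty. This appends the rows

$$\sqrt K(\Gamma_kx_k+\Pi_ku_k-\gamma_k)$$

to $Z$. If $u^0$ is feasible, $\ell$ does not depend on $K$. Moreover, classes that satisfy (H)(ii) for $K=0$ satisfy it for every $K$, since the added rows only increase $|Z|$ and $|\delta z|$. By Theorem 3, the effect of the penalty is therefore governed by the optimal attenuation $\mu_K$ of the penalized linear system.

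The relevant condition is that of disturbance decoupling [18]. Define the subspaces $\mathcal V_N=R^n$ and

$$\mathcal V_k=\{x:\ \Gamma_kx+\Pi_ku=0\text{ and }A_kx+B_ku\in\mathcal V_{k+1}\text{ for some }u\}.$$

**THEOREM 4.** *Fix a linear system, its constraints and a class $\mathcal W$. If $w_k\in\mathcal V_{k+1}$ for all $k$ and all $w\in\mathcal W$, then $\mu_K(\mathcal W)$ is bounded in $K$. Otherwise $\mu_K(\mathcal W)$ is of exact order $\sqrt K$ as $K\to\infty$.*

PROOF. In the first case, choose the control in the definition of $\mathcal V_k$ as a linear function of $x$. This feedback keeps $x_k\in\mathcal V_k$ and makes the penalty rows vanish, so its cost does not depend on $K$.

In the second case, take $w\in\mathcal W$ and $k$ with $w_k\notin\mathcal V_{k+1}$. Run any policy on $w$, and on $w$ with the sign of $w_k$ reversed. Half the difference of the two runs is a trajectory with $x_{k+1}=w_k$ and no later disturbance. The vector of its constraint residuals after stage $k$ lies in an affine subspace that is independent of the policy and does not contain zero. Hence one of the runs has $|z|\ge c\sqrt K$ for a fixed $c>0$. The policy $u=0$ gives the upper bound $O(\sqrt K)$. ∎

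The claim of [11] thus holds, from a feasible start, whenever decoupling is possible at a cost bounded over the initial level set. An example is a problem with twice continuously differentiable dynamics in which every $\Pi_k$ has full row rank. The feedback $\delta u_k=-\Pi_k^T(\Pi_k\Pi_k^T)^{-1}\Gamma_k\delta x_k$ then serves for every linearization, and the iteration bound is independent of $K$. When decoupling fails, Theorem 3(b) gives problems with the same linear constraints that need at least a constant times $\sqrt K$ iterations.

For sampled systems one wants bounds that are also uniform in the sampling interval and the horizon. Intermediate exponents then appear, as in almost disturbance decoupling [17]. Fix $1\le j\le r$, write $x^{r+1}=u$, and consider

$$x^i_{k+1}=x^i_k+hx^{i+1}_k\quad(i\ne j),\qquad x^j_{k+1}=x^j_k+hx_k^{j+1}+h\varphi_k(x^1_k,\dots,x^j_k),\tag{7.1}$$

where $1\le i\le r$. With $\|y\|_h^2=h\sum_{k<N}|y_k|^2$, let

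$$2J=\|x-x^*\|_h^2+\|u-u^*\|_h^2+K\|x^1-\gamma\|_h^2.$$

Assume that the gradients of the $\varphi_k$ are bounded by $c_\varphi$ and are $c_\varphi$-Lipschitz.

**THEOREM 5.** *There are positive constants $h_0,c,C$, depending only on $r$ and $c_\varphi$, such that the following hold for $1\le K\le(h_0/h)^{2r}$.*

(a) *For every $N$, the number of LQRE iterations with $\Delta>\eta\ell^2$ is at most*

$$C\left(1+\ell K^{(r-j)/(2r)}\right)/\eta.$$

(b) *Let $\varphi_k=0$ and $Nh\ge1$. For the disturbances $h\omega_k$ in coordinate $j$ with $\|\omega\|_h\le1$, we have $\mu_K\ge cK^{(r-j)/(2r)}$. Hence the exponent in (a) is attained by the augmented problems of Theorem 3(b).*

PROOF. (a) Take $h_0\le1$. From (7.1),

$$|\delta x_{k+1}|^2\le|\delta x_k|^2+Ch\left(|\delta x_k|^2+|\delta u_k|^2\right),$$

so $\max_k|\delta x_k|\le C|\delta z|$. The defect is $h\omega_k$ in coordinate $j$, with $|\omega_k|\le\frac12c_\varphi|\delta x_k|^2$. Thus $\|\omega\|_h\le C|\delta z|^2$, and (H)(ii) holds with a finite-energy class.

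For (H)(i) we exhibit one policy for the linearized system. Let $\sigma=\sigma_0K^{1/(2r)}$, with $\sigma_0\ge1$ chosen below and $h_0\le1/\sigma_0$. Then $\theta=h\sigma\le1$. Set

$$y^i=\sigma^{1-i}\delta x^i,\qquad \delta u=-\sigma^r\sum_{i=1}^r\binom r{i-1}y^i,\qquad \omega'_k=\omega_k+\nabla\varphi_k^T\delta x_k.$$

The companion matrix of this feedback has characteristic polynomial $(s+1)^r$. Therefore

$$y_{k+1}=(1-\theta)y_k+\theta\left(\mathcal Ny_k+\sigma^{-j}\omega'_ke_j\right),$$

where $\mathcal N$ depends only on $r$, $\mathcal N^r=0$, and $e_j$ is the $j$th coordinate vector.

The scalar filter $\mathcal F:p\mapsto q$ defined by $q_{k+1}=(1-\theta)q_k+\theta p_k$ and $q_0=0$ has norm at most one. Since

$$y=\sum_{l<r}\mathcal N^l\mathcal F^{l+1}(\sigma^{-j}\omega'e_j),$$

we obtain $\|y\|_h\le C\sigma^{-j}\|\omega'\|_h$. As $\varphi_k$ depends only on the first $j$ coordinates,

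$$\|\omega'-\omega\|_h\le c_\varphi\sigma^{j-1}\|y\|_h\le\tfrac12\|\omega'\|_h$$

for $\sigma_0$ large enough. Hence $\|\omega'\|_h\le2\|\omega\|_h$, and the output has norm at most

$$C\sigma^r\|y\|_h\le C'\sigma^{r-j}\|\omega\|_h.$$

So $\bar\mu=O(K^{(r-j)/(2r)})$, and Theorem 3(a) applies.

(b) Let $\partial$ be the forward difference quotient and $\partial^*$ its adjoint. For every control, the linear system satisfies

$$\partial^rx^1=u+\partial^{r-j}\omega.$$

Put $\sigma=K^{1/(2r)}$ and $\psi_k=\Psi(\sigma hk)$, where $\Psi\ne0$ is a fixed smooth function supported in $(\frac14,\frac34)$. If $h_0$ is small, $\psi$ vanishes within $r$ stages of either end. Convergence of Riemann sums also shows that $\|(\partial^*)^l\psi\|_h$ is comparable to $\sigma^l\|\psi\|_h$ for $0\le l\le r$.

Take $\omega=(\partial^*)^{r-j}\psi$. Summation by parts gives

$$\|\omega\|_h^2=\langle(\partial^*)^r\psi,x^1\rangle_h-\langle\psi,u\rangle_h\le C\|\psi\|_h\,|z|.$$

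Thus $|z|\ge c\,\sigma^{r-j}\|\omega\|_h$ for every control, and normalizing $\omega$ proves the claim. ∎

The case $j=r=2$ is a mechanical system with a nonlinear force and a prescribed position. From a feasible start, and within the stated range of $K$, the bound for the unmodified algorithm then depends on the penalty not at all, and on the horizon and the sampling interval only through the initial cost.

## References

[1] W. Arveson, "Interpolation problems in nest algebras", *J. Funct. Anal.* 20 (1975), 208–233.

[2] K. Glover, "All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds", *Internat. J. Control* 39 (1984), 1115–1193.

[3] K. Glover, R. F. Curtain and J. R. Partington, "Realisation and approximation of linear infinite-dimensional systems with error bounds", *SIAM J. Control Optim.* 26 (1988), 863–898.

[4] G. Goel and B. Hassibi, "Regret-optimal control in dynamic environments", arXiv:2010.10473.

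[5] R. E. Kalman, "When is a linear control system optimal?", *J. Basic Engrg.* 86 (1964), 51–60.

[6] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications", *Studia Math.* 34 (1970), 43–68.

[7] B. D. Lee, T. T. C. K. Zhang, H. Hassani and N. Matni, "Performance-robustness tradeoffs in adversarially robust linear-quadratic control", arXiv:2203.10763.

[8] W. Li and E. Todorov, "Iterative linear quadratic regulator design for nonlinear biological movement systems", *Proc. ICINCO* (2004), 222–229.

[9] B. Muckenhoupt, "Hardy's inequality with weights", *Studia Math.* 44 (1972), 31–38.

[10] N. B. Nedeljković, "New algorithms for unconstrained nonlinear optimal control problems", *IEEE Trans. Automat. Control* 26 (1981), 868–884.

[11] N. B. Nedeljković, "New algorithms for discrete-time optimal control problems", *J. Austral. Math. Soc. Ser. B* 26 (1984), 129–145.

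[12] Yu. Nesterov, "Semidefinite relaxation and nonconvex quadratic optimization", *Optim. Methods Softw.* 9 (1998), 141–160.

[13] V. Roulet, S. Srinivasa, M. Fazel and Z. Harchaoui, "On global and local convergence of iterative linear quadratic optimization algorithms for discrete time nonlinear control", arXiv:2204.02322.

[14] O. Sabag, S. Lale, G. Goel and B. Hassibi, "Regret-optimal LQR control", arXiv:2105.01244.

[15] H. Sandberg and A. Rantzer, "Balanced truncation of linear time-varying systems", *IEEE Trans. Automat. Control* 49 (2004), 217–229.

[16] U. Shaked, "Guaranteed stability margins for the discrete-time linear quadratic optimal regulator", *IEEE Trans. Automat. Control* 31 (1986), 162–165.

[17] J. C. Willems, "Almost invariant subspaces: an approach to high gain feedback design, Part I", *IEEE Trans. Automat. Control* 26 (1981), 235–252.

[18] W. M. Wonham, *Linear multivariable control: a geometric approach* (Springer, New York, 1979).
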